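\documentclass[11pt]{article}
\usepackage{times,fullpage,amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bits}{\{-1,1\}}
\newcommand{\bn}{\bits^n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\chow}{\mathrm{Chow}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Run}{\mathrm{Run}}
\newcommand{\Done}{\mathrm{Done}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\la}{\langle}
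\newcommand{\ra}{\rangle}

\title{Learning PTFs from Statistics Takes About $\log(1/\eps)$ Rounds\\
(or Ackermannian Precision)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diakonikolas and Kane showed that a degree-$d$ polynomial threshold function (PTF) on $\bn$ is
determined, up to error $\eps$, by estimates of its Fourier coefficients of degree at most $d$.
The precision they need is Ackermannian in $1/\eps$. We prove that {\em no other choice of
statistics avoids this}, and that the obstruction persists until the statistics can be chosen in
about $\log(1/\eps)$ adaptive rounds.

Consider a statistical query algorithm that learns noiseless degree-$d$ PTFs under the uniform
distribution, with number of queries and inverse tolerance at most $F(\eps)\cdot n^{O(1)}$.
Let $A_i$ be the $i$-th level of the Ackermann hierarchy. With one round,
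$\log F\ge A_{d-1}(\Omega(\log(1/\eps)))$. With $R$ rounds and $d\ge4$,
$\log F\ge A_{\lfloor d/2\rfloor-1}(\Omega(\log(1/\eps)/R))$.
In contrast, $O_d(\log(1/\eps))$ rounds allow $F=2^{\poly(1/\eps)}$, and polylogarithmically many
rounds allow $F=\poly(1/\eps)$. The lower bounds also hold for locally private and
communication-limited learners.

The lower bounds rest on a structural result. For every constant $D$, however large compared to
$d$, there are two $\eps$-far degree-$d$ PTFs whose Fourier coefficients of degree at most $D$
agree to Ackermannian precision. To construct them, we encode secure multiparty computations in the
zero set of a polynomial.
\end{abstract}

\section{Introduction}

This paper asks how much adaptivity is needed to learn a low-degree polynomial threshold function
over the hypercube from approximate statistics. We first explain where the question comes from.

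\subsection{Background}

A function $f:\bn\to\bits$ is a {\em degree-$d$ polynomial threshold function (PTF)} if $f=\sign(p)$
for a real polynomial $p$ of degree at most $d$. The case $d=1$ is that of halfspaces.
Chow~\cite{Chow} and Bruck~\cite{Bruck} proved that such an $f$ is determined by its Fourier
coefficients of degree at most $d$, known as its {\em degree-$d$ Chow parameters}. Quantitative
versions of this fact compare two distances.

\begin{definition}
For $f,g:\bn\to\R$, let $\dist(f,g)=\E_x|f(x)-g(x)|$, where $x$ is uniform, and let
$\chow_D(f,g)=\big(\sum_{|S|\le D}(\widehat f(S)-\widehat g(S))^2\big)^{1/2}$.
\end{definition}

Following work on halfspaces~\cite{OS,DDFS}, Diakonikolas and Kane~\cite{DK} obtained a
dimension-free comparison in every degree.

\medskip\noindent{\bf Robust Chow Theorem:} There is $\kappa(\eps,d)>0$ such that every degree-$d$
PTF $f$ and every $g:\bn\to[-1,1]$ with $\chow_d(f,g)\le\kappa(\eps,d)$ satisfy $\dist(f,g)\le\eps$.
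\medskip

Thus a single list of $n^{O(d)}$ statistics, fixed in advance, suffices to learn every degree-$d$
PTF. However, the bound of~\cite{DK} on $1/\kappa$ lies at level $d+O(1)$ of the Ackermann
hierarchy. Its authors expected the truth to be quasi-polynomial in $1/\eps$.

Whatever the value of $\kappa$, a learner is not obliged to use these particular statistics. It
could measure more Fourier levels, or correlations with entirely different features. It could also
look at the results and then measure again. Kearns' statistical query model~\cite{Kearns} captures
all of these options.

\begin{definition}
A {\em statistical query} to $f$ is a function $\phi:\bn\times\bits\to[-1,1]$. An {\em $R$-round
algorithm of complexity $T$} submits at most $T$ queries in $R$ batches, each batch depending on the
earlier answers. The answer to $\phi$ may be any number within $1/T$ of $\E_x[\phi(x,f(x))]$. The
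algorithm {\em learns a class to error $\eps$} if, for every $f$ in the class and all valid answers,
with probability at least $2/3$ it outputs a function that differs from $f$ on at most an $\eps$
fraction of $\bn$. Running time is not restricted.
\end{definition}

The Robust Chow Theorem gives a one-round algorithm of complexity $n^{O(d)}/\kappa(\eps,d)$. With
polynomially many rounds, algorithms for halfspaces~\cite{BFKV,DV} give complexity
$\poly(n^d,1/\eps)$. This leaves the following problem.

\medskip\noindent{\bf Question:} Can better statistics, or a few rounds of adaptivity, remove the
Ackermannian dependence on $\eps$ while keeping the dependence on $n$ polynomial?

\subsection{Our Results}

We show that they cannot, and we nearly determine how many rounds it takes. Let $A_1(k)=2k$, and let
$A_{i+1}(k)$ be the result of applying $A_i$ to $1$ a total of $k$ times. So $A_2(k)=2^k$, and
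$A_3(k)$ is a tower of $k$ twos. Logarithms are to base $2$.

\begin{theorem}[Main Result]\label{thm:main}
For all integers $d\ge2$ and $b\ge1$ there is $c>0$ with the following property. Let $F\ge1/\eps$
and $k=\lfloor c\log(1/\eps)/R\rfloor\ge1$. Suppose that, for every $n$, some $R$-round algorithm of
complexity $F\cdot n^b$ learns degree-$2d$ PTFs on $\bn$ to error $\eps$. Then
\[ F\ \ge\ 2^{A_{d-1}(k)}. \]
If $R=1$, the same conclusion holds for algorithms that learn degree-$d$ PTFs.
\end{theorem}

With one round, $F$ must therefore be exponential in a power of $1/\eps$ in degree $3$, and a tower
of height $\Omega(\log(1/\eps))$ in degree $4$. Already in degree $2$ it must be superpolynomial
(Remark~\ref{rem:quadratic}). Up to an additive constant in the Ackermann level, the bound
of~\cite{DK} is optimal among all non-adaptive methods. Fixing the exponent $b$ is necessary, since
Fourier concentration~\cite{Kane} gives a one-round algorithm of complexity $n^{\poly(1/\eps)}$.

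The number of rounds in Theorem~\ref{thm:main} is nearly the best possible.

\begin{theorem}[Learning in Logarithmically Many Rounds]\label{thm:upper}
For fixed $d$, degree-$d$ PTFs on $\bn$ can be learned to error $\eps<1/2$
\begin{itemize}
\item[(i)] in $O_d(\log(1/\eps))$ rounds with complexity $n^{O(d)}\cdot2^{\poly_d(1/\eps)}$, and
\item[(ii)] in $O_d(\log^{2d+2}(1/\eps))$ rounds with complexity $\poly(n^d,1/\eps)$.
\end{itemize}
\end{theorem}

Suppose, for instance, that we only ask for $F$ to be a tower of bounded height in $1/\eps$. For
every fixed degree at least $8$, the number of rounds required lies between
$\Omega(\log(1/\eps)/\log^*(1/\eps))$ and $O(\log(1/\eps))$. In higher degrees, $\log^*$ is replaced
by still slower functions.

The construction behind Theorem~\ref{thm:main} gives the following statement about Fourier spectra.

\begin{theorem}[No Bounded Number of Levels Suffices]\label{thm:struct}
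For all integers $d\ge2$ and $D,K\ge1$ there is $c>0$ with the following property. If
$k=\lfloor c\log(1/\eps)\rfloor\ge1$, then there are two degree-$d$ PTFs $f,g$ with
\[ \dist(f,g)\ge\eps\qquad\text{and}\qquad \chow_D(f,g)\le\min\{\eps^K,\ 2^{-A_{d-1}(k)}\}. \]
\end{theorem}

Taking $D=d\ge3$ rules out a quasi-polynomial bound on $1/\kappa$. Theorem~\ref{thm:main} needs two
further features of the construction: the Ackermann level does not drop as $D$ grows, and {\em both}
functions are PTFs.

\paragraph{Applications.}
In the $D$-RFA model~\cite{BD}, the learner sees the label and $D$ coordinates of its choice from each
example. In a {\em local protocol}, each example $(x,f(x))$ is seen once, through a randomized map
$Q(\cdot\mid x,y)$ chosen on the basis of earlier rounds. We say that such a protocol has complexity
$T$ if it uses at most $T$ examples and each map satisfies $\sum_o\max_{x,y}Q(o\mid x,y)\le T$. This
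sum is at most $e^\alpha$ for an $\alpha$-differentially private map, and at most $2^\ell$ for a map
with $\ell$-bit outputs.

\begin{corollary}\label{cor:apps}
Under the uniform distribution, the following hold.
\begin{itemize}
\item[(i)] For fixed $d\ge2$ and $D$, learning degree-$d$ PTFs to error $\eps$ in the $D$-RFA model
takes $2^{A_{d-1}(\Omega(\log(1/\eps)))}$ examples, with any amount of adaptivity.
\item[(ii)] Theorem~\ref{thm:main} holds for $R$-round local protocols.
\end{itemize}
\end{corollary}

\subsection{Related and Prior Work}

For halfspaces, O'Donnell and Servedio~\cite{OS} proved the first dimension-free robust Chow theorem.
De, Diakonikolas, Feldman and Servedio~\cite{DDFS} improved the precision to
$\eps^{O(\log^2(1/\eps))}$ and showed that $\eps^{\Omega(\log\log(1/\eps))}$ is necessary. In degree
$d$, it is observed in~\cite{DK} that precision $\eps^{\Omega_d(\log^{d-1}(1/\eps))}$ is necessary.
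These lower bounds come from PTFs on $\log(1/\eps)$ variables that require large weights, and they
compare a PTF with an arbitrary bounded function.

Kasiviswanathan et al.~\cite{KLNRS} related statistical queries to local privacy. They separated one
round from two under the uniform distribution, using a class built for that purpose. Daniely and
Feldman~\cite{DanF} proved one-round lower bounds for distribution-free learning of halfspaces. Dagan
and Feldman~\cite{DagF} did so for large-margin halfspaces, using moment matching, and asked about
more rounds. Joseph, Mao and Roth~\cite{JMR} obtained separations for local privacy from
pointer chasing. The halfspace bounds do not answer the question above. To capture an arbitrary
distribution on $m$ bits one needs $\eps\approx2^{-m}$, and a lower bound of $2^{\Omega(m)}$ is then
only polynomial in $1/\eps$.

We borrow several ideas. The gadget of Section~\ref{sec:chain} is a dual form of Beigel's
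ODD-MAX-BIT argument~\cite{Beigel}; see Thaler~\cite{Thaler} for dual witnesses of this type. Reusing
variables in higher degree is an idea from Podolskii's weight lower bounds~\cite{Pod}. Turning a
private protocol into locally checkable constraints is due to Ishai, Kushilevitz, Ostrovsky and
Sahai~\cite{IKOS}. Letting each round reveal the key to the next follows~\cite{KLNRS}. Our upper
bounds use an objective function like that of~\cite{DanF}, outlier removal as in~\cite{BFKV}, random
subcubes as in~\cite{ABPSS}, and a pigeonhole argument as in~\cite{KLMZ}.

\subsection{Our Techniques}

For integer-valued polynomials $P,r$, with $r$ nowhere zero, and for large $M$, the PTFs
$\sign(MP\pm r)$ differ by twice the function $h=\sign(r)\one[P=0]$. We want $h$ to have support of
measure $\eps$ and tiny moments up to degree $D$.

Start with a set of measure $\eps$. We cancel its moments, up to an error half as large, with a
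second set on which $r$ has the opposite sign. We then cancel that error, and so on. Each step needs
fresh variables, which must be held at zero until their turn. Holding a variable at zero halves the
measure, so a linear $r$ allows only $O(\log(1/\eps))$ such steps. In higher degree, a group of
variables can be multiplied by a selector bit, and the group is then free until its selector is
turned on. If the error at that time is $2^{-t}$, we can afford a group of size $\Omega(t)$. Nested
selectors behave like nested loops whose lengths grow with the time elapsed. This produces the
Ackermann hierarchy.

The cancellations require points to carry precise weights, whereas $h$ takes only the values
$0,\pm1$. Weights can be simulated by counting the solutions of equations in auxiliary variables.
But the moments of those variables must cancel too, and an ordinary computation exposes its
intermediate values. We therefore let the equations describe a perfectly private multiparty protocol.
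Any $D$ auxiliary variables then carry information about only $dD$ original ones.

Privacy has a price: each gate costs more measure than one cancellation step gains. We overcome this
with a quadratic gadget that uses the same variables and the same circuit many times. The gadget
stores its gain in extra constraints, which are released to pay for the next gadget.

For many rounds, we place $R$ copies of $(P,r)$ on random sets of variables. A function with tiny
low-degree moments is nearly uncorrelated with any query chosen without knowledge of its location.
Our target is the sign of the first nonzero term of $P_1,\ r_1P_2,\ r_2P_3,\dots,\pm r_R$. Each round
reveals only one more location, and the degree is $2d$ for every $R$.

For the upper bounds, one round yields a polynomial that predicts $f$ almost everywhere that it is
not small. It remains to ensure that these points form a good fraction of the region not yet
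labeled. We do this with a regularity lemma for part (i), and with a dimension-free outlier removal
lemma for part (ii).

\subsection{Organization}

Section~\ref{sec:prelims} collects the tools we use. Section~\ref{sec:struct} gives the construction
and proves Theorem~\ref{thm:struct}. Section~\ref{sec:apps} proves the results on learning, and
Section~\ref{sec:conc} lists open problems.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation.}
We use $\sign(0)=1$ and $\sgn(0)=0$; the two functions agree elsewhere. We write $\chi_S$ for the
Fourier characters, $\la f,g\ra=\E[fg]$, and $h^{\le D}$ for the part of $h$ of degree at most $D$.
The density of $U\subseteq\bn$ is $\Pr[U]$, and $\E_U$ is the average over $U$. For $i\ge2$ we have
$A_i(k+1)\ge2A_i(k)$. Hence $A_i(Bk)\ge B\,A_i(k)$ for all positive integers $i,B,k$.

\paragraph{Equivalent Measures.}
In Section~\ref{sec:struct} we identify the cube with $\{0,1\}^n$, which does not change degrees, and
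write $|x|$ for the Hamming weight. A {\em measure} is a real function on the cube, and its
{\em mass} is the sum of its absolute values. The point mass at the origin is $\delta_0$. For a fixed
integer $\Delta$, we write $\mu\equiv\nu$ if $\sum_x\mu(x)\xi(x)=\sum_x\nu(x)\xi(x)$ for every
function $\xi$ of at most $\Delta$ coordinates. This relation is preserved by linear combinations,
and by tensoring both sides with the same measure on further variables.

\begin{fact}\label{fact:replace}
Take $\Delta+1$ disjoint groups of variables, and let $\mu_i,\nu_i$ be probability distributions on
the $i$-th group. Then
\[ \bigotimes_i\mu_i\ \equiv\ \sum_{I\ne\emptyset}(-1)^{|I|+1}
\bigotimes_{i\in I}\nu_i\otimes\bigotimes_{i\notin I}\mu_i . \]
\end{fact}
\begin{proof}
Any $\Delta$ coordinates miss some group, so $\bigotimes_i(\mu_i-\nu_i)\equiv0$. Expand this product.
\end{proof}

\paragraph{Private Computation.}
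The {\em view} of a party in a protocol consists of its input, its random bits, and the messages it
receives. We use the theorem of Ben-Or, Goldwasser and Wigderson, over a field of characteristic two.

\begin{theorem}[\cite{BGW}; see \cite{AL} for a full proof]\label{thm:bgw}
Let $B\ge2D+1$ and $\phi:\{0,1\}^B\to\{0,1\}$. There is a finite protocol for $B$ parties, each
holding one input bit and finitely many uniform random bits, in which the first party always outputs
the value of $\phi$. For any set of at most $D$ parties, the joint distribution of their views
depends only on their own inputs and on the value of $\phi$.
\end{theorem}

\paragraph{Probability Bounds.}
The next two facts are used only for Theorem~\ref{thm:upper}.

\begin{fact}[{\cite[Chapter 9]{OD}}]\label{fact:hyper}
A degree-$d$ polynomial $q$ satisfies $\E[q^4]\le9^d\,\E[q^2]^2$. If $U$ has density $\alpha$ and
$0\le\rho\le1$, then $\sum_S\rho^{|S|}\widehat{\one_U}(S)^2\le\alpha^{2/(1+\rho)}$.
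\end{fact}

\begin{fact}[\cite{DSTW}, in the form of {\cite[Section 3.2]{DK}}]\label{fact:reg}
For every degree-$d$ polynomial $q$ and $0<\eta<1/2$, there is a decision tree of depth
$\eta^{-O_d(1)}$ such that $\Pr_x\big[|q(x)|<\eta^{O_d(1)}\|q_{\ell(x)}\|_2\big]\le\eta$. Here
$q_{\ell(x)}$ is the restriction of $q$ to the leaf containing $x$.
\end{fact}

\section{Main Structural Result: Proof of Theorem~\ref{thm:struct}}\label{sec:struct}

We prove the following more precise statement.

\begin{proposition}\label{prop:main}
For all integers $d\ge2$, $D\ge1$ and $K\ge2$ there is an integer $C$ with the following property.
For every integer $k\ge1$ there are $N\ge\max\{A_{d-1}(k),KCk\}$ and integer-valued polynomials $P,r$
of degree at most $d$ in at most $CN$ variables, with $r$ nowhere zero, such that
$h=\sgn(r)\one[P=0]$ satisfies
\[ \E|h|\ge2^{-Ck}\qquad\text{and}\qquad\|h^{\le D}\|_2\le2^{-N-1}. \]
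\end{proposition}

To deduce Theorem~\ref{thm:struct}, apply the proposition with $2K$ in place of $K$, and let $c=1/C$.
Then $\frac12\log(1/\eps)\le Ck\le\log(1/\eps)$. For $M>\max|r|$, the PTFs $f=\sign(MP+r)$ and
$g=\sign(MP-r)$ satisfy $f-g=2h$, as required.

Section~\ref{sec:rules} shows that we may work with weighted sets in place of zero sets.
Sections~\ref{sec:chain} and~\ref{sec:module} build a linear and a quadratic gadget, and
Section~\ref{sec:tree} assembles them. Throughout this section $\Delta=dD$, and constants in
$O(\cdot)$ depend only on $d$ and $D$.

\subsection{Reduction to Weighted Sets}\label{sec:rules}

The integer $\gamma=\gamma(D)$ below is fixed in the proof of Lemma~\ref{lem:compile}.

\begin{definition}
A {\em system} consists of {\em visible} bits $x\in\{0,1\}^n$, {\em hidden} bits $\omega$, and a list
of {\em rules}. Each rule has a {\em guard}, which is a product of at most $d-2$ visible bits, and a
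{\em factor}, which is $1$ when the guard is $0$. When the guard is $1$, the factor depends on the
type of the rule.
\begin{itemize}
\item A {\em test} has factor $2^{-\gamma}\phi$, where $\phi$ is a $\{0,1\}$-valued function of at
most three bits, visible or hidden.
\item A {\em toll} has factor $2^{-2-t\ell_1\ell_2}$. Here the {\em amount} $t\ge0$ is an integer,
and each $\ell_i$ is a visible bit, the negation of one, or the constant $1$.
\end{itemize}
The measure of the system is $W(x)=2^{-n}\,\E_\omega[\text{product of all factors}]$, with $\omega$
uniform. Its size is the number of bits and rules plus the sum of the amounts.
\end{definition}

\begin{lemma}\label{lem:compile}
For every system of size $S$ there is an integer-valued polynomial $P(x,u)$ of degree at most $d$ in
$O(S)$ variables with the following property. For each character $\chi(x,u)$ of degree at most $D$,
there is a $[-1,1]$-valued function $\xi$ of at most $\Delta$ visible bits such that
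\[ 2^{-n}\,\E_u\big[\one[P(x,u)=0]\,\chi(x,u)\big]=W(x)\,\xi(x)\qquad\text{for all }x. \]
If $\chi=1$, then $\xi=1$.
\end{lemma}

\begin{proof}
We give each rule its own auxiliary variables and equations. For bits $\alpha,\beta$, the linear
equation
\begin{equation}\label{eq:nand}
\alpha+\beta+2g-g'-2=0
\end{equation}
has exactly one solution in bits $g,g'$, and in that solution $g=1-\alpha\beta$. We use it to
represent a NAND gate.

For a toll, use one gate with inputs $\ell_1,\ell_2$, together with $t$ new variables $u_i$ and the
equations $(1-g)u_i=0$. Random auxiliary variables satisfy these equations with probability
$2^{-2-t\ell_1\ell_2}$. Conditioned on this event, their distribution depends only on
$\ell_1,\ell_2$.

Next, replace each hidden bit by the parity of $D+1$ new variables, its {\em shares}. The function
$\phi$ of a test becomes a function of at most $B=3(D+1)$ variables. Take the protocol of
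Theorem~\ref{thm:bgw} for it, giving any surplus parties the input $0$. Write each party's
computation as a NAND circuit. Only finitely many functions $\phi$ occur, so after adding unused
gates we may assume that every protocol has the same number $\gamma/2$ of gates. Introduce a variable
for each random bit, equation~\eqref{eq:nand} for each gate, and an equation saying that the output
is $1$.

Random auxiliary variables satisfy these equations with probability $2^{-\gamma}\phi$. Suppose that
$\phi=1$. Conditioned on the equations, the variables are distributed as in a random execution, and
each of them is a function of the view of one party. By privacy, the conditional mean of a character
in $j\le D$ of them is a function of at most $j$ inputs of the protocol.

Multiply each equation by the guard of its rule. We obtain equations $e_i=0$ of degree at most $d$,
where $e_i$ takes integer values in $[-3,3]$. The polynomial $P=\sum_i4^ie_i$ vanishes exactly when
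all the $e_i$ do. Its variables $u$ are the shares and the auxiliary variables.

Fix $x$ and the shares, and average $\one[P=0]\chi$ over the auxiliary variables. The average splits
as a product over the rules. A rule with no auxiliary variable in $\chi$ contributes its factor. A
rule with $j\ge1$ auxiliary variables in $\chi$ contributes its factor times a $[-1,1]$-valued
function. That function depends only on the guard and on $\ell_1,\ell_2$ for a toll, and only on the
guard and $j$ inputs for a test. So the average equals the product of all factors times a
$[-1,1]$-valued function of at most $dD$ visible bits and at most $D$ shares. The factors depend on
the shares only through $\omega$, and any $D$ shares are uniform given $\omega$. Averaging over the
shares proves the lemma.
\end{proof}

Tests can implement randomized NAND circuits, whose size we take to be the number of gates and random
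bits. Given such a circuit and a guard, introduce a new hidden bit for each gate and each random bit.
Add a test for each gate, and a test that the output is $1$, all with the given guard. If there are
$g$ gates and the guard is $1$, then the product of these factors, averaged over the new hidden bits,
is
\begin{equation}\label{eq:circuit}
2^{-g-\gamma(g+1)}\cdot\Pr[\text{the circuit accepts}].
\end{equation}

\subsection{A Linear Gadget}\label{sec:chain}

Our first gadget replaces $\pm\delta_0$, up to a small error, by a measure whose sign is given by a
linear form. We call its set of variables a {\em chain}.

\begin{lemma}\label{lem:chain}
For every $m\ge1$ there is an integer linear form $\rho$ in $O(m)$ bits with the following property.
For $s=\pm1$ there are a nonnegative measure $Q^s$ supported on $\{\rho\ne0\}$ and a probability
distribution $E^s$ such that
\[ s\,\delta_0\ \equiv\ \sgn(\rho)\,Q^s+s(-2)^{-m}E^s. \]
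For each $\nu\in\{\delta_0,Q^{\pm1},E^{\pm1}\}$, some randomized circuit of size $O(m)$ accepts each
input $y$ with probability $\nu(y)/2$.
\end{lemma}

\begin{proof}
We first work on a single block of $B=\Delta M$ bits. The mean of a monomial of degree at most
$\Delta$ over the points of Hamming weight $t$ is a polynomial in $t$ of degree at most $\Delta$.
Lagrange interpolation from the weights $1,M,2M,\dots,\Delta M$ to the weight $0$ therefore gives a
measure $\nu\equiv\delta_0$ with $\nu(0)=0$. The coefficient of weight $1$ is positive, and the other
coefficients are $O(1/M)$. Fix $M=O(1)$, with $M\ge2$, so that the negative part of $\nu$ has mass
less than $1/2$.

The conditions $\nu\equiv\delta_0$ and $\nu(0)=0$ define a rational affine space. It contains an
integer point by Fact~\ref{fact:replace}, so its points with dyadic rational coordinates are dense in
it. We may therefore assume that $\nu$ is dyadic. Add the same mass at some nonzero point to the
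positive and negative parts of $\nu$. This gives nonnegative dyadic measures $\nu^+,\nu^-$, both
vanishing at $0$, with masses $3/2$ and $1/2$, such that
\[ \delta_0+\nu^-\equiv\nu^+. \]

Now take blocks $y_1,\dots,y_{m+1}$ and let $\rho=\sum_i(-2B)^i|y_i|$. If $y_i$ is the last nonzero
block, then $\sgn(\rho)=(-1)^i$. Choose $o\in\{1,2\}$ with $(-1)^o=s$. For $0\le t\le m$, let $G_t$ be
the product measure with $\nu^-$ on blocks $o,\dots,o+t-1$ and $\delta_0$ on the rest. For $t<m$,
obtain $G_t'$ from $G_t$ by putting $\nu^+$ on block $o+t$. Then $G_t+G_{t+1}\equiv G_t'$, and so
\[ \delta_0=G_0\equiv\sum_{t<m}(-1)^tG_t'+(-1)^mG_m. \]
On the support of $G_t'$ we have $\sgn(\rho)=s(-1)^t$. Thus $Q^s=\sum_{t<m}G_t'$ and $E^s=2^mG_m$
satisfy the required identity.

For $Q^s$, the last nonzero block of $y$ determines the only $t$ for which $G'_t(y)$ can be nonzero.
Hence in all five cases the desired acceptance probability is a product of $O(m)$ numbers, each drawn
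from a fixed finite set of dyadic rationals in $[0,1]$. A circuit of size $O(m)$ can toss a coin for
each.
\end{proof}

\subsection{A Quadratic Gadget that Gains More than It Costs}\label{sec:module}

We call the next gadget a {\em module}. It has error $2^{-2Lw}$, while its circuit has size $O(w)$,
with a constant that does not depend on $L$.

\begin{lemma}\label{lem:module}
Let $L\ge1$, and let $w$ be sufficiently large in terms of $L,d,D$. There are a set $y$ of $O(w)$
bits, including a string $z$ of $L$ bits, an integer quadratic polynomial $r(y)$ with $r(0)=0$, and
nonnegative measures $\Run^s$ and $\Done^{s,s'}$ for $s,s'=\pm1$, such that the following hold.
\begin{itemize}
\item[(i)] $\Run^s$ is supported on $\{r\ne0\}$, the mass of $\sum_{s'}\Done^{s,s'}$ is at most
$2^{-2Lw}$, and
\[ s\,\delta_0\ \equiv\ \sgn(r)\,\Run^s+\sum_{s'}s'\,\Done^{s,s'}. \]
\item[(ii)] For $0\le q\le\Delta+1$, define a measure $\mu^{\theta,q}$ for each of seven
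{\em modes} $\theta$ by
\[ \mu^{\mathrm{idle},q}=\delta_0,\qquad \mu^{\mathrm{run}(s),q}=\one[q=0]\,\Run^s,\qquad
\mu^{\mathrm{done}(s,s'),q}=2^{qLw}\,\Done^{s,s'}. \]
There are an integer $0\le\lambda=O(w)$ and a randomized circuit of size $O(w)$ that accepts
$(y,\theta,q)$ with probability $2^{-\lambda+(\Delta+1-q)w|z|}\,\mu^{\theta,q}(y)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $m=(\Delta+1)w$. The variables are $\Delta+1$ chains $y^0,\dots,y^\Delta$ with parameter $m$, the
string $z$, and strings $\tau_{i,\ell}\in\{0,1\}^{\Delta+1}$ for $1\le i\le L$ and
$0\le\ell\le\Delta$. For a sufficiently large integer $M$, put
\[ r(y)=\sum_{i=1}^LM^i\sum_{\ell=0}^\Delta|\tau_{i,\ell}|\,\rho(y^\ell). \]
A {\em state} is a product of a point mass on $(\tau,z)$ with one of $\delta_0,E^{\pm1}$ on each
chain. Starting from $Y_0=s\delta_0$, we construct measures $X_i,Y_i$ for $1\le i\le L$ such that
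\begin{equation}\label{eq:step}
Y_{i-1}\equiv\sgn(r)X_i+2^{-m}Y_i.
\end{equation}
Each $Y_i$ will be an integer combination of states in which $\tau_{i',\ell}=0$ for all $i'>i$ and all
$\ell$.

We rewrite each state in $Y_{i-1}$ by using Fact~\ref{fact:replace} in three ways.
\begin{enumerate}
\item If no chain carries $\delta_0$, apply it to the chains, with $\nu_\ell=\delta_0$. Every state
now has a chain that carries $\delta_0$. Choose one, say chain $\ell$.
\item Apply it to the $\Delta+1$ bits of $\tau_{i,\ell}$, replacing zeros by ones. Now
$\tau_{i,\ell}\ne0$, and $\tau_{i,\ell'}=0$ for $\ell'\ne\ell$.
\item While $z$ differs from $1^i0^{L-i}$ in more than $\Delta$ positions, apply it to $\Delta+1$ of
these positions, replacing their values by the opposite ones. Each application reduces the number of
differences. At the end, $\big||z|-i\big|\le\Delta$.
\end{enumerate}
In each resulting state, apply Lemma~\ref{lem:chain} to chain $\ell$, taking for $s$ the sign of the
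state's coefficient. The terms in which chain $\ell$ carries $Q^{\pm1}$ make up a nonnegative integer
combination $X_i$. On the support of such a term, $M^i|\tau_{i,\ell}|\rho(y^\ell)$ dominates $r$, so
$\sgn(r)=\sgn(\rho(y^\ell))\ne0$. The other terms make up $2^{-m}Y_i$. This proves~\eqref{eq:step}.
The absolute values of all the coefficients have a sum bounded in terms of $L$ and $\Delta$ alone.

Let $\Run^s=\sum_i2^{-(i-1)m}X_i$. Split $2^{-Lm}Y_L$ as $\Done^{s,1}-\Done^{s,-1}$ according to the
signs of the coefficients. Since $m\ge3w$ and $w$ is large, (i) follows.

For (ii), let $\Gamma=(\Delta+1)^2$. There is an integer $\lambda_0$, depending only on $L$ and
$\Delta$, such that $2^{(\Delta+1-q)w|z|}\mu^{\theta,q}(y)$ is a sum of at most $2^{\lambda_0}$ terms,
with repetitions, of the form
\[ 2^{ew}\cdot\one[(\tau,z)\text{ has a given value}]\cdot\prod_\ell\nu_\ell(y^\ell),
\qquad\nu_\ell\in\{\delta_0,Q^{\pm1},E^{\pm1}\}. \]
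Here $e=0$ in the idle mode, $e=(\Delta+1)(|z|-i+1)$ for a term of $X_i$, and
$e=-(\Delta+1-q)(L-|z|)$ for a term of $Y_L$. By step~3, always $|e|\le\Gamma$.

The circuit runs the five circuits of Lemma~\ref{lem:chain} on every chain. It also tosses $2\Gamma$
coins, each of which succeeds with probability $2^{-w}$. This part has size $O(w)$, regardless of
$L$. It then picks a random number in $\{1,\dots,2^{\lambda_0}\}$. It accepts if the sum for
$(\theta,q)$ has a term with that number, $(\tau,z)$ has the value given there, the circuits for the
$\nu_\ell$ accept, and the first $\Gamma-e$ coins succeed. The size of this second part is bounded in
terms of $L$ and $\Delta$, so it is at most $w$. The acceptance probability is as claimed, with
$\lambda=\lambda_0+\Delta+1+\Gamma w$.
\end{proof}

\subsection{Completing the Proof for Degree-$d$ PTFs}\label{sec:tree}

We now prove Proposition~\ref{prop:main}. The plan is to run a long sequence of modules, each of
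which cancels the error of the one before.

\paragraph{The Tree.}
If $d=2$, let $\T$ be a single vertex. Otherwise, let $\T$ be the following ordered tree of depth
$d-2$, whose vertices are numbered in depth-first order starting from $0$. The root has $k$ children,
and every other vertex $j$ of depth less than $d-2$ has $2^j$ children. We call the vertices
$0,\dots,J$ of $\T$ {\em stages}.

\begin{claim}\label{claim:ack}
If $d\ge3$, then $2^J\ge A_{d-1}(k)$.
\end{claim}
\begin{proof}
For a non-root vertex $j$ with $i$ levels below it, let $g_i(j)$ be the first number after its
subtree. Then $g_0(j)=j+1$, and $g_{i+1}(j)$ is obtained by applying $g_i$ to $j+1$ a total of $2^j$
times. So $g_1(j)\ge2^j$, and by induction $g_i\ge A_{i+1}$ for all $i\ge1$. The number $J+1$ is
obtained by applying $g_{d-3}$ to $1$ a total of $k$ times. Hence $J=k$ if $d=3$, and
$J+1\ge A_{d-1}(k)$ if $d\ge4$.
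\end{proof}

We enlarge $\T$ to a tree of {\em nodes}. The root node has stage $0$. A node of stage $j$ has
$\Delta+1$ children of stage $j'$ for each child $j'$ of $j$ in $\T$. There are $O(1)$ nodes of each
stage. Every non-root node $v$ has a visible {\em selector} bit $\sigma_v$. Let $a_v$ be the product
of the selectors on the path from the root to $v$, and call $v$ {\em active} if $a_v=1$. The root is
always active, and each $a_v$ is a valid guard.

Let $v$ have stage $j<J$. The parent of $j+1$ in $\T$ is $j$ or an ancestor of $j$. Hence exactly one
node on the path from the root to $v$ has children of stage $j+1$. We call these $\Delta+1$ children
the {\em successors} of $v$. Let $q_v$ be the number of successors whose selector is $1$. At stage
$J$, let $q_v=0$.

Each node $v$ of stage $j$ gets three hidden bits that encode a mode $\theta_v$. It also gets a
module, with visible variables $y_v$ and polynomial $r_v$, whose parameters are
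\[ L=C_2K,\qquad w_j=C_1kK^j. \]
The integer $C_2=O(1)$ is specified below. We may increase $K$, so we assume that it is large in terms
of $d,D$. Finally, we take the integer $C_1$ large in terms of $d,D,L$. Put $c_j=C_2w_j$, and note
that
\begin{equation}\label{eq:refund}
c_{j+1}=Lw_j.
\end{equation}

\paragraph{Histories.}
The {\em history} of length $0$, denoted $H_0$, consists of the root $v_0$ and the sign $s_0=1$. A
history of length $j<J$ is extended by choosing a sign $s_j'$ and a nonempty set $I_{j+1}$ of
successors of $v_j$. We then let $v_{j+1}$ be the first element of $I_{j+1}$, and put
$s_{j+1}=(-1)^{|I_{j+1}|+1}s_j'$.

A {\em configuration} specifies the set of active nodes and the mode of each. In the configuration of
a history of length $j$, the active set is $\{v_0\}\cup I_1\cup\dots\cup I_j$. This set is closed
under taking parents. The node $v_i$ has mode $\mathrm{done}(s_i,s_i')$ for $i<j$, the node $v_j$ has
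mode $\mathrm{run}(s_j)$, and all other active nodes are idle. Distinct histories have distinct
configurations. We call these configurations {\em legal}, together with one more, in which only the
root is active and it is idle.

\paragraph{The Rules.}
A node $v$ of stage $j$ will check the following condition: {\em some node of a later stage is active,
or the configuration is legal.} By considering an active node of largest stage, we see that all
active nodes pass their checks exactly when the configuration is legal.

The check has a circuit of size at most $w_j$. Indeed, if a node of stage greater than $j$ is active,
then so is one whose parent has stage at most $j$, and there are $O(k+2^j)$ such nodes. If none of
them is active, the configuration is determined by the $O(j+1)$ selector and mode bits of stages at
most $j$. The total size is $O(k)+2^{O(j+1)}\le w_j$.

The rules of $v$ all have guard $a_v$, and are as follows.
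\begin{itemize}
\item Tests that implement the conjunction of this check with the circuit of
Lemma~\ref{lem:module}(ii) on $(y_v,\theta_v,q_v)$. The unused eighth code for $\theta_v$ is rejected.
\item For each bit $z_i$ of the module and each successor $v'$, a toll of amount $w_j$ with
$\ell_1=z_i$ and $\ell_2=1-\sigma_{v'}$. At stage $J$ we instead use $\Delta+1$ tolls with $\ell_2=1$
for each $z_i$.
\end{itemize}
The tolls contribute $2^{-2L(\Delta+1)-(\Delta+1-q_v)w_j|z|}$. So by~\eqref{eq:circuit}, after
averaging over the hidden bits of its circuit, an active node contributes
\[ 2^{-e_v}\,\mu^{\theta_v,q_v}(y_v)\cdot\one[v\text{ passes its check}], \]
where $e_v=O(w_j)$ is a fixed integer. Let $n_v$ be the number of bits in $y_v$, and let $\deg(v)$ be
the number of children of $v$. Both are $O(w_j)$. None of these implied constants depends on $K$, $L$
or $C_1$. We can therefore choose $C_2=O(1)$, and increase each $e_v$ by one more toll with
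$\ell_1=\ell_2=1$, so that
\begin{equation}\label{eq:cost}
e_v+n_v+\deg(v)+3=c_j.
\end{equation}
This completes the system. Let $W$ be its measure, and put $N=Lw_J$. The size of the system is
$O(\sum_jLw_j)=O(N)$.

For a history $H$ of length $j$, define a product measure $W_H$ on the visible bits as follows. The
selectors of the children of active nodes take the values forced by the active set of $H$. The module
of $v_i$ carries $\Done^{s_i,s_i'}$ for $i<j$. The module of $v_j$ carries $\Run^{s_j}$, and the
modules of the other active nodes carry $\delta_0$. All remaining bits are uniformly distributed.
Define $V_H$ in the same way, but with $\delta_0$ on the module of $v_j$.

\begin{claim}\label{claim:measure}
$W=2^{-c_0}\big(V_{H_0}+\sum_HW_H\big)$.
\end{claim}
\begin{proof}
Expand $W$ as a sum over configurations. Only the legal ones contribute. A configuration fixes the
three mode bits of each active node $v$ and the selectors of its children, and no other bits. This
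gives a factor $2^{-3-\deg(v)}$ for each such $v$. The normalization of $W$ gives a further factor
$2^{-n_v}$. By~\eqref{eq:cost}, an active node of stage $j$ thus contributes the measure
$2^{-c_j}\mu^{\theta_v,q_v}$ on its module.

In the configuration of $H$ we have $q_{v_j}=0$, and $q_{v_i}=|I_{i+1}|$ for $i<j$.
By~\eqref{eq:refund}, the factor $2^{q_{v_i}Lw_i}$ in the measure of $v_i$ cancels the factors
$2^{-c_{i+1}}$ of the nodes in $I_{i+1}$. What remains is $2^{-c_0}W_H$. The extra legal
configuration contributes $2^{-c_0}V_{H_0}$.
\end{proof}

\paragraph{The Cancellation.}
For a sufficiently large integer $M$, let
\[ r=-1+2\sum_vM^{\mathrm{stage}(v)}\,a_v\,r_v(y_v). \]
This polynomial has degree at most $d$ and takes odd values.

\begin{claim}\label{claim:cancel}
The measure $\sgn(r)W$ is equivalent to a measure of mass at most $2^{-2N}$.
\end{claim}
\begin{proof}
Let $H$ have length $j$, and write $s_H=s_j$. On the support of $W_H$, no node of a later stage is
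active, the other active nodes of stage $j$ have $r_v=0$, and $r_{v_j}\ne0$. So
$\sgn(r)=\sgn(r_{v_j})$ there. Lemma~\ref{lem:module}(i) now gives
\[ s_HV_H\equiv\sgn(r)W_H+\sum_{s'}s'\,V_H^{s'}, \]
where $V_H^{s'}$ is $V_H$ with $\Done^{s_j,s'}$ on the module of $v_j$.

Suppose that $j<J$. For each successor $v$ of $v_j$, consider the group consisting of $\sigma_v$,
$y_v$, and the selectors of the children of $v$. These $\Delta+1$ groups are disjoint. Under
$V_H^{s'}$, each group has $\sigma_v=0$ and is otherwise uniform. Apply Fact~\ref{fact:replace},
taking for $\nu_v$ the point mass at which $\sigma_v=1$ and the rest of the group is zero. The term
indexed by $I$ is $(-1)^{|I|+1}V_{H'}$, where $H'$ extends $H$ by $(s',I)$. Hence
\[ s_HV_H\equiv\sgn(r)W_H+\sum_{H'}s_{H'}V_{H'}, \]
where $H'$ ranges over the one-step extensions of $H$. Iterating from $H_0$, we obtain
\[ V_{H_0}\equiv\sgn(r)\sum_HW_H+Z,\qquad Z=\sum_{H\text{ of length }J}\ \sum_{s'}s'\,V_H^{s'}. \]

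Passing from length $j$ to length $j+1$ multiplies the total mass of the measures $V_H$ by at most
$2^{\Delta+1}2^{-2Lw_j}\le1$. So $Z$ has mass at most $2^{-2Lw_J}=2^{-2N}$. Finally, $r=-1$ on the
support of $V_{H_0}$. Claim~\ref{claim:measure} therefore gives $\sgn(r)W\equiv-2^{-c_0}Z$.
\end{proof}

Let $P$ be the polynomial that Lemma~\ref{lem:compile} gives for our system. It has $O(N)$ variables.
Let $h=\sgn(r)\one[P=0]$ and $C=C_1C_2$. Then $\E|h|$ is the mass of $W$, which is at least
$2^{-c_0}=2^{-Ck}$.

Since $r$ involves only visible bits, every Fourier coefficient of $h$ of degree at most $D$ equals
$\sum_x\sgn(r(x))W(x)\xi(x)$, with $\xi$ as in Lemma~\ref{lem:compile}. By Claim~\ref{claim:cancel},
it is at most $2^{-2N}$ in absolute value. As $C_1$ is large, it follows that
$\|h^{\le D}\|_2\le O(N)^{D/2}\,2^{-2N}\le2^{-N-1}$, and that there are at most $CN$ variables.

Lastly, $N=KCk\cdot K^J$. This is at least $A_{d-1}(k)$, by Claim~\ref{claim:ack} if $d\ge3$ and
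trivially if $d=2$. This proves Proposition~\ref{prop:main}. \qed

\section{Applications to Learning}\label{sec:apps}

We first turn Proposition~\ref{prop:main} into lower bounds for learning, and then give the
complementary algorithms.

\subsection{Lower Bound on the Number of Rounds: Proof of Theorem~\ref{thm:main}}\label{sec:lower}

Let $D=8b$, fix any $K\ge2$, and let $C$ be given by Proposition~\ref{prop:main}. Let $B\ge40b$ be an
integer that is large in terms of $b$ and $C$, and set $c=1/(3BC)$. Apply the proposition with $Bk$ in
place of $k$. We obtain $N$, and $P,r,h$ on $m\le CN$ variables.

Let $M=\lceil2^{N/D}\rceil$ and $n=RmM$. Split the coordinates into blocks of size $M$, indexed by
pairs $(i,j)\in[R]\times[m]$. For each $i$, let $\pi_i$ choose one coordinate from each block $(i,j)$,
uniformly and independently. Let $P_i,r_i,h_i$ be the copies of $P,r,h$ on these coordinates.

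\begin{claim}\label{claim:hide}
For every fixed $\phi:\bn\to[-1,1]$, we have $\E_{\pi_i}|\la\phi,h_i\ra|\le2^{1-N/2}$.
\end{claim}
\begin{proof}
We have $\la\phi,h_i\ra=\sum_{S\subseteq[m]}\widehat h(S)\widehat\phi(\pi_i(S))$. By Cauchy--Schwarz,
the sets with $|S|\le D$ contribute at most $2^{-N}$. The other sets contribute at most
$\big(\sum_{|S|>D}\widehat\phi(\pi_i(S))^2\big)^{1/2}$. A fixed set of more than $D$ coordinates has
the form $\pi_i(S)$ with probability at most $M^{-D}\le2^{-N}$. By Parseval's identity and Jensen's
inequality, the second contribution has expectation at most $2^{-N/2}$.
\end{proof}

Let $\beta$ be a uniformly random sign. The target $f(x)$ is the sign of the first nonzero entry of
\[ P_1,\quad r_1P_2,\quad\dots,\quad r_{R-1}P_R,\quad\beta r_R. \]
Summing the entries with rapidly decreasing positive coefficients shows that $f$ is a PTF of degree at
most $2d$. If $R=1$, its degree is at most $d$. Since $r$ is nowhere zero, $f=\sum_{i=0}^Rf_i$, where
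\[ f_0=\sgn(P_1),\qquad f_i=|h_1\cdots h_{i-1}|\,h_i\,\sgn(P_{i+1})\ \ (0<i<R),\qquad
f_R=\beta\,|h_1\cdots h_{R-1}|\,h_R. \]
These functions have disjoint supports. We use two further properties. For $1\le t\le R$, the sum
$f_{<t}=\sum_{i<t}f_i$ depends only on $\pi_1,\dots,\pi_t$. For $i\ge1$, the function $f_i$ is $h_i$
times a $[-1,1]$-valued function that does not depend on $\pi_i$.

Consider an $R$-round learner of complexity $T=Fn^b$. Write each query as $\phi_0(x)+y\phi_1(x)$,
where $y$ is the label and $|\phi_1|\le1$. In a {\em simulated run}, we answer each query of round $t$
with $\E[\phi_0]+\la\phi_1,f_{<t}\ra$. By induction, the queries of round $t$ depend only on the
learner's coins and on $\pi_1,\dots,\pi_{t-1}$. Conditioned on these, Claim~\ref{claim:hide} gives
\begin{equation}\label{eq:round}
\E\,|\la\phi_1,f-f_{<t}\ra|\le\sum_{i\ge t}\E\,|\la\phi_1,f_i\ra|\le R\,2^{1-N/2}.
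\end{equation}
By Markov's inequality and a union bound, all simulated answers are valid for $f$, except with
probability at most $T^2R\,2^{1-N/2}$.

The output of the simulated run does not depend on $\beta$. The targets for the two values of $\beta$
differ on a fraction
\[ (\E|h|)^R\ge2^{-CBkR}\ge\eps^{1/3}>2\eps \]
of the cube; here we used that $k\ge1$ forces $\eps\le1/8$. So the simulated run has error at most
$\eps$ with probability at most $1/2$. On the other hand, the learner succeeds with probability at
least $2/3$ against the oracle that gives the simulated answer when it is valid, and the exact answer
otherwise. Therefore $12RT^2\ge2^{N/2}$.

Since $R\le\log(1/\eps)\le F$ and $M\le2\cdot2^{N/(8b)}$, we have
\[ 12RT^2\le12\,F^{2b+3}\,(2CN)^{2b}\,2^{N/4}\le F^{5b}\,2^{3N/8}. \]
The last step uses that $N\ge B$ is large. It follows that
\[ \log F\ge\frac N{40b}\ge\frac{A_{d-1}(Bk)}B\ge A_{d-1}(k), \]
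which proves Theorem~\ref{thm:main}. \qed

\begin{remark}\label{rem:quadratic}
We also have $N\ge KCBk\ge K\log(1/\eps)/(6R)$. So for every $K$ and $R$, the proof gives
$F\ge\eps^{-K/(240bR)}$ once $\eps$ is small enough. In particular, no one-round algorithm of
complexity $\poly(n,1/\eps)$ learns degree-$2$ PTFs.
\end{remark}

\subsection{The RFA Model and Local Protocols}

\begin{proof}[Proof of Corollary~\ref{cor:apps}]
For (i), take $f,g$ from Theorem~\ref{thm:struct} with $5\eps$ in place of $\eps$. No hypothesis has
error at most $\eps$ for both. For a set $I$ of at most $D$ coordinates, the total variation distance
between $(x_I,f(x))$ and $(x_I,g(x))$ is $\frac12\E\big|\E[f-g\mid x_I]\big|\le\frac12\chow_D(f,g)$.
Coupling the examples one at a time shows that $\Omega(1/\chow_D(f,g))$ of them are needed to
distinguish $f$ from $g$.

For (ii), use the target of Section~\ref{sec:lower}. In round $t$ of the simulated run, give each
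example $x$ a random label with mean $f_{<t}(x)\in\{0,\pm1\}$. As before, the maps used in round $t$
are independent of $\pi_t,\dots,\pi_R$, and the output is independent of $\beta$. The real and
simulated probabilities of a message $o$ differ by $\la\phi_o,f-f_{<t}\ra$, where
$\phi_o(x)=\frac12\big(Q(o\mid x,1)-Q(o\mid x,-1)\big)$. We have $\sum_o\|\phi_o\|_\infty\le T$.
So by~\eqref{eq:round}, each message contributes at most $TR\,2^{1-N/2}$ to the expected total
variation distance between the two runs. The runs can thus be coupled to agree except with
probability $T^2R\,2^{1-N/2}$. The rest of the proof is unchanged.
\end{proof}

\subsection{Upper Bounds: Proof of Theorem~\ref{thm:upper}}

Both algorithms repeat the following step.

\begin{lemma}\label{lem:round}
Let $f$ be an unknown degree-$d$ PTF, let $U$ be a known nonempty set, and let $0<\xi<1$. One round of
complexity $\poly\big(n^d/(\xi\,\Pr[U])\big)$ finds a polynomial $q$ of degree at most $d$ with
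$\E_U[q^2]=1$ and $\E_U\big[|q|\cdot\one[\sign(q)\ne f]\big]\le\xi$.
\end{lemma}
\begin{proof}
Let $\psi_1,\dots,\psi_t$, with $t\le(n+1)^d$, be an orthonormal basis for the polynomials of degree
at most $d$ in $L^2(U)$. Truncating $\psi_i$ at $\pm2\sqrt t/\xi$ changes $\E_U[f\psi_i]$ by at most
$\xi/(2\sqrt t)$. So one round estimates every $\E_U[f\psi_i]$ to within $\xi/\sqrt t$. This gives,
for all $q$ with $\E_U[q^2]=1$ at once, an estimate to within $\xi$ of
\[ \E_U|q|-\E_U[fq]=2\,\E_U\big[|q|\cdot\one[\sign(q)\ne f]\big]. \]
We may assume that the polynomial defining $f$ is nowhere zero. A multiple of it makes this quantity
zero, so a minimizer of the estimate makes it at most $2\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(i)]
Let $R=\lceil4\cdot9^d\ln(2/\eps)\rceil$ and $\eta=\eps/(4R)$. We keep the unlabeled points as a
disjoint union of subcubes, starting with the whole cube. In each round, apply Lemma~\ref{lem:round}
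to every such subcube $U$, and build the tree of Fact~\ref{fact:reg} for the resulting $q$ on $U$.
Label each leaf $\ell$ with $\|q_\ell\|_2^2\ge1/2$ according to $\sign(q)$. The other leaves remain
unlabeled.

For a random leaf, $\|q_\ell\|_2^2$ has mean $1$ and second moment at most $\E_U[q^4]\le9^d$. By the
Paley--Zygmund inequality, we label at least a $9^{-d}/4$ fraction of $U$. We mislabel at most an
$\eta+\xi\,\eta^{-O_d(1)}$ fraction of $U$, which is at most $2\eta$ for a suitable
$\xi=\eta^{O_d(1)}$. After $R$ rounds, the unlabeled points and the mislabeled points each have
density at most $\eps/2$. Every subcube fixes at most $R\,\eta^{-O_d(1)}$ coordinates, which gives the
stated complexity.
\end{proof}

For part (ii) we cannot afford this many subcubes. We instead remove outliers from the unlabeled set.
The next lemma bounds the number of removals independently of $n$.

\begin{lemma}\label{lem:layers}
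Let $\delta>0$ be sufficiently small in terms of $d$. Let $U_1,\dots,U_t\subseteq\bn$ have density at
least $\delta^2$. Suppose that there are degree-$d$ polynomials $q_i$ with $|q_i|>\delta^{-1/8}$ on
$U_i$, and $|q_i|\le1$ on $U_j$ for all $j>i$. Then $t=O_d(\log^{2d+1}(1/\delta))$.
\end{lemma}
\begin{proof}
Let $m=\lceil8\ln^2(1/\delta)\rceil$. Choose $z\in\bn$ and $\iota:[n]\to[m]$ uniformly at random, and
map $y\in\bits^m$ to the point $x(y)=(z_iy_{\iota(i)})_{i\le n}$. The points $x(y)$ and $x(y')$ are
uniform and $\rho$-correlated, where $\rho=(y\cdot y')/m$. By Fact~\ref{fact:hyper}, both lie in a
given set of density $\alpha\ge\delta^2$ with probability at most $\alpha^{2-2|\rho|}$.

Let $X$ be the fraction of $y$ for which $x(y)$ lies in this set. Then $\E[X]=\alpha$, and
\[ \E[X^2]\le\alpha^2\,\E_{y,y'}\big[e^{2|\rho|\ln(1/\alpha)}\big]
\le2\alpha^2e^{2\ln^2(1/\alpha)/m}\le6\alpha^2. \]
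So $X>0$ with probability at least $1/6$. We can therefore fix $z,\iota$ so that the image of the map
meets at least $t/6$ of the sets $U_i$.

Let $t_0=O_d(m^d\log m)$ be the least positive integer with $2^{t_0}>(2t_0+1)^{(m+1)^d}$. Suppose that
$t\ge6t_0$, and choose points $x(y_i)\in U_i$ for $t_0$ indices $i$. Two different subsets of these
indices have the same sum of the vectors $(\chi_S(y_i))_{|S|\le d}$. So there are
$\lambda_i\in\{0,\pm1\}$, not all zero, such that $\sum_i\lambda_iq(x(y_i))=0$ for every $q$ of degree
at most $d$. Take $q=q_i$ for the least $i$ with $\lambda_i\ne0$. This gives $\delta^{-1/8}<t_0$,
which is false for small $\delta$. Hence $t<6t_0$.
\end{proof}

\begin{lemma}\label{lem:outlier}
There is $\beta=\Omega_d(\log^{-(2d+1)}(1/\eps))$ with the following property. Every $U$ with
$\Pr[U]\ge\eps/2$ has a subset $U'$ with $\Pr[U']\ge\Pr[U]/2$ such that every degree-$d$ polynomial
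$q$ with $\E_{U'}[q^2]=1$ satisfies
\[ \Pr_x\big[x\in U'\text{ and }|q(x)|>\sqrt\eps/4\big]\ge\beta\,\Pr[U]. \]
\end{lemma}
\begin{proof}
Let $\delta_0=\beta\,\Pr[U]$ and $\delta_{j+1}=\delta_j^2$. Start with $U'=U$, and write
$T_q(\theta)$ for the density of $\{x\in U':|q(x)|>\theta\}$. As long as there are $j\ge0$ and a
degree-$d$ polynomial $q$ with
\[ T_q(1)\le\delta_j\qquad\text{and}\qquad T_q(\delta_j^{-1/8})>\delta_{j+1}, \]
delete from $U'$ the points with $|q|>1$. Each step deletes a point, so the process ends. For each
$j$, Lemma~\ref{lem:layers} shows that $O_d(\log^{2d+1}(1/\delta_j))$ steps use that $j$. Each of them
deletes density at most $\delta_j$. The total density deleted is
$O_d(\delta_0\log^{2d+1}(1/\delta_0))$. This is at most $\Pr[U]/2$ if the constant in $\beta$ is small
enough.

Now consider the final set $U'$, and a polynomial $q$ with $T_q(1)\le\delta_0$. Put
$\theta_j=\prod_{i<j}\delta_i^{-1/8}\le\delta_j^{-1/8}$. Applying the stopping condition to
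$q/\theta_j$ shows by induction that $T_q(\theta_j)\le\delta_j$ for all $j$. Hence
\[ \E[q^2\one_{U'}]\le1+\sum_j\delta_j\theta_{j+1}^2\le1+\sum_j\delta_j^{1/2}\le2. \]
If instead $\E_{U'}[q^2]=1$, then $q'=4q/\sqrt\eps$ has $\E[q'^2\one_{U'}]\ge4$. So
$T_{q'}(1)>\delta_0$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(ii)]
Let $U$ be the set of unlabeled points. While $\Pr[U]\ge\eps/2$, take $U'$ from
Lemma~\ref{lem:outlier} and apply Lemma~\ref{lem:round} to it. Label the points of $U'$ with
$|q|>\sqrt\eps/4$ according to $\sign(q)$. Each round labels at least a $\beta$ fraction of $U$, so
there are at most $R=\lceil\beta^{-1}\ln(2/\eps)\rceil$ rounds. Each round mislabels a set of density
at most $4\xi/\sqrt\eps$. With $\xi=\eps^{3/2}/(8R)$, the total error is at most $\eps$.
\end{proof}

\section{Conclusions and Open Problems}\label{sec:conc}

The Ackermannian precision in the Robust Chow Theorem is shared by every statistical method that is
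polynomial in $n$ and uses few rounds. It disappears at about $\log(1/\eps)$ rounds.

Three gaps remain. First, do $O_d(\log(1/\eps))$ rounds suffice for {\em polynomial} complexity? Our
algorithm uses $\log^{2d+2}(1/\eps)$ rounds, and we have not made it computationally efficient.
Second, in degree $d$ our lower bound lies at level $d-1$ for one round, but at level about $d/2$ for
two or more. We do not know whether a second round really halves the level. Third, our construction
needs degree at least $2$. Can halfspaces be learned under the uniform distribution in one round with
complexity $\poly(n,1/\eps)$?

\end{document}
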